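# Composition Under Averaged Total Variation and Differential Privacy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact composition theorem of Ghazi and Issa for $(\varepsilon,\delta)$-differentially private mechanisms with total variation $\eta$ is revisited. That theorem, like its recent extension to $m$ simultaneous privacy constraints, restricts every round after every history. Here the constraints are imposed only on average along the transcript, and the adversary distributes them among the $k$ rounds adaptively. For a geometric average, the same privacy region is shown to hold with no loss. For the arithmetic average, the resulting values of $\delta$ are shown to at most double, and the factor 2 is optimal. More generally, the optimal factor for $m\ge2$ averaged constraints is shown to be $\Theta(k^{(m-2)/2})$. Finally, an exact region is derived for an unlimited number of queries.

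## I. Introduction

An analyst who queries a database repeatedly learns more about each record with every answer. Composition theorems for differential privacy (DP) [1] quantify this accumulation. Kairouz *et al.* [2] found the exact guarantee for $k$ rounds of $(\varepsilon,\delta)$-DP. Ghazi and Issa [3] found the exact, and stronger, guarantee when each round also has total variation at most $\eta$ (written $\eta$-TV). Cadir *et al.* [4], [5] extended this to any number of simultaneous DP constraints.

In these results every round is charged its worst case. However, a given record may strongly affect a few queries and hardly affect the others, and which queries it affects may depend on earlier answers. The worst-case $\eta$ is then uninformative even though the average is small. We show that the average suffices. Our contributions are as follows.

- We prove that the conclusion of [3] holds unchanged when the parameters are chosen adaptively and only their geometric averages are bounded. No other quasi-arithmetic average gives a weaker sufficient condition (Section III).
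- We prove that bounding only the arithmetic averages of $\delta$ and $\eta$ costs a factor of at most 2 in the final $\delta$, and that 2 is optimal (Section III).
- We extend the lossless result to the setting of [5], and show that averaging $m$ constraints separately costs a factor $\Theta(k^{(m-2)/2})$ (Section IV).
- We obtain an exact region that is independent of the number of rounds (Section V), and apply the results to the staircase mechanism (Section VI).

**Prior Work:** Exact composition is known when the parameters vary but are fixed in advance [6], [7]. Adaptively chosen parameters were introduced by Rogers *et al.* [8]. They can be handled for Rényi DP [9], for advanced composition [10], and for Gaussian DP [11], [12]. Regehr *et al.* [13] and Tran *et al.* [14] showed that exact accounting along each transcript is invalid in general, so our results do not follow from [7]. Kontorovich [15] compares a product experiment with its average in the opposite direction, bounding its total variation from below.

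We borrow several tools. The backward induction is of the Bellman type developed in [13], where mechanisms are also approximated by mixtures of randomized responses. Lemma 1 is a form of the constructions in [5], [16]. The lossless result uses an inequality of Proschan and Sethuraman [17]. Lemma 3 is a finite variant of the shadow measure [18], obtained by the convex hull method of [19]. The two-symbol counting game below is a classical allocation problem [20], and tail bounds for such adapted sums appear in [21], [22]. Lemma 5 is a bound of this kind. It builds on Hoeffding [23], and we claim no priority for it. Proofs of all these tools are included.

## II. Preliminaries and Definitions

Fix neighboring databases $D_0$ and $D_1$. A mechanism induces a pair $\mathcal E=(P,Q)$ of output distributions. For $a,b\ge0$, let
$$H_{\mathcal E}(a,b)=\sup_A\{aP(A)-bQ(A)\}=\int(a\,dP-b\,dQ)_+ .$$

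**Definition 1 (Privacy Profile).** For $x\ge0$,
$$\delta(x\mid\mathcal E)=\max\{H_{(P,Q)}(1,e^x),\,H_{(Q,P)}(1,e^x)\}.$$
The pair is $(\varepsilon,\delta)$-DP if $\delta(\varepsilon\mid\mathcal E)\le\delta$, and $\eta$-TV if $\delta(0\mid\mathcal E)\le\eta$.

**Definition 2 (Adaptive Composition).** In round $i=1,\dots,k$, the adversary selects a mechanism as a function of the previous outputs $y^{i-1}$. We write $\mathcal E_i=\mathcal E_i(y^{i-1})$ for the induced pair, and $\mathcal F$ for the pair of laws of the transcript $y^k$.

A randomized adversary is handled by conditioning on its coins. All statements concern the fixed pair $(D_0,D_1)$. They yield DP in the usual sense when their hypotheses hold for every neighboring pair.

Let $\varepsilon>0$ and $\theta=\frac{e^\varepsilon-1}{e^\varepsilon+1}$. Call $(\delta,\eta)$ *admissible* if $0\le\delta<1$ and $\delta\le\eta\le\delta+(1-\delta)\theta$. In that case put
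$$\alpha=\alpha(\delta,\eta)=1-\frac{\eta-\delta}{(1-\delta)\theta}\in[0,1].$$
Let $S$ be a sum of $k$ independent variables, each equal to $0$ with probability $\alpha$ and to $\pm1$ with probability $(1-\alpha)(1\pm\theta)/2$. Define
$$\Delta_j=1-(1-\delta)^k+(1-\delta)^k\,\mathbf E\big(1-e^{(j-S)\varepsilon}\big)_+ . \tag{1}$$

**Theorem 1 ([3, Theorem 2]).** *If every $\mathcal E_i(y^{i-1})$ is $(\varepsilon,\delta)$-DP and $\eta$-TV, then $\mathcal F$ is $(j\varepsilon,\Delta_j)$-DP for $j=0,\dots,k$. All these values are attained.*

## III. Main Result: Composition Under Averaged Constraints

**Theorem 2.** *Let $\varepsilon>0$ and let $(\delta,\eta)$ be admissible. Suppose that $\mathcal E_i$ is $(\varepsilon,\delta_i)$-DP and $\eta_i$-TV, where $\delta_i$ and $\eta_i$ are functions of $y^{i-1}$.*

*(a) Suppose each $(\delta_i,\eta_i)$ is admissible, and let $\alpha_i=\alpha(\delta_i,\eta_i)$. If, for every transcript,*
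$$\prod_{i=1}^k(1-\delta_i)\ge(1-\delta)^k\quad\text{and}\quad\prod_{i=1}^k\alpha_i\ge\alpha^k, \tag{2}$$
*then $\mathcal F$ is $(j\varepsilon,\Delta_j)$-DP for $j=0,\dots,k$.*

*(b) If, for every transcript,*
$$\frac1k\sum_{i=1}^k\delta_i\le\delta\quad\text{and}\quad\frac1k\sum_{i=1}^k\eta_i\le\eta, \tag{3}$$
*then $\mathcal F$ is $(j\varepsilon,2\Delta_j)$-DP for $j=0,\dots,k$.*

*(c) No constant smaller than 2 makes (b) true for all parameters. Moreover, let $\phi$ be continuous and strictly increasing on $(0,1]$. If (a) remains true for positive $\alpha,\alpha_i$ with its second condition replaced by $\sum_i\phi(\alpha_i)\ge k\phi(\alpha)$, then the new condition implies the old one.*

The proofs in [2]–[5] replace each round by a dominating mechanism fixed in advance. This is not possible here, since a single round may consume most of the budget. Instead, we dominate the whole remaining interaction by an object that depends only on the remaining budget.

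### A. Comparison

Theorem 1 is the case $(\delta_i,\eta_i)\equiv(\delta,\eta)$ of part (a), so the region in (a) is exact. For $k\ge2$ and $0<\alpha<1$, condition (2) is strictly weaker. For example, it allows one adaptively selected round to have $\alpha_i=\alpha^k$.

Under (3) with $\delta=0$ and $k\eta\ge\theta$, any round may be a full $\varepsilon$-randomized response. Applying [3]–[5] or [7] to the worst case of each round then returns only the bound of [2], with no benefit from $\eta$.

A Rényi filter [9] does benefit from (3), but the usual conversion to DP is a Chernoff bound. Fix $\delta=0$, $\varepsilon$, $\eta>0$ and $c\in(\eta,1)$. At $j=\lfloor ck\rfloor$, a Chernoff bound exceeds $\Delta_j\le\mathbf{Pr}(S>j)$ by the Bahadur–Rao factor of order $\sqrt k$. Part (b) is within a factor 2 of the optimum for all parameters, because the compositions attaining Theorem 1 satisfy (3).

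### B. Discussion

The parameters $(\delta_i,\eta_i)$ may depend on $(D_0,D_1)$. Theorem 2 therefore supports individual accounting in the sense of [9], where each record spends its budget on the queries that it affects. The case $j=0$ bounds the membership inference advantage of the whole interaction.

The constant 2 is optimal as a uniform constant. We do not determine the exact region under (3) for each individual choice of parameters.

### C. Proof

The tools are stated for $m\ge2$ constraints, at levels $0\le\varepsilon_1<\dots<\varepsilon_m<\infty$. Theorem 2 uses $m=2$ and $(\varepsilon_1,\varepsilon_2)=(0,\varepsilon)$. All hypotheses are symmetric in $D_0$ and $D_1$, so it suffices to bound $H_{\mathcal F}$. We write $|B|$ for the sum of the coordinates of $B$, and $\mathbf e_r$ for a unit vector.

#### 1) Dominating Mechanisms

Put $\theta_r=\tanh(\varepsilon_r/2)$ and $\theta_{m+1}=1$. Let $R_r$ be the randomized response pair $\big(\mathrm{Ber}(\frac{1+\theta_r}2),\mathrm{Ber}(\frac{1-\theta_r}2)\big)$. For a vector of counts $n$, let $R^n=\bigotimes_rR_r^{\otimes n_r}$ and $H_n=H_{R^n}$. Then $0\le H_n(a,b)\le a$, and $H_n(a,b)=a$ if $n_{m+1}>0$. Since $R_r$ is a noisy version of $R_{r+1}$, raising the level of a factor cannot decrease $H_n$.

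For a finite measure $\mu$ on count vectors, let $H[\mu]=\sum_n\mu(n)H_n$. We identify a probability vector $w\in\mathbb R_+^{m+1}$ with the measure giving mass $w_r$ to $\mathbf e_r$. The pair $R_w$ draws $r\sim w$ and publishes $r$ together with the output of $R_r$. Its function is $H[w]$, and products of such pairs correspond to convolutions.

For $B\in\mathbb R_+^{m+1}$ and $t\in\mathbb R$, let
$$C_B(t)=\sum_rB_r(\theta_r-t)_+ .$$
Since $H_{R_r}(1-t,1+t)=(\theta_r-t)_+$ for $t\in[0,1]$, we have
$$d_r(w):=\delta(\varepsilon_r\mid R_w)=\frac{C_w(\theta_r)}{1-\theta_r},\qquad r\le m .$$
We say that $\mathcal E$ *obeys* $w$ if it is $(\varepsilon_r,d_r(w))$-DP for all $r\le m$.

In the setting of Theorem 2, being $(\varepsilon,\delta)$-DP and $\eta$-TV means obeying
$$\nu=\big((1-\delta)\alpha,\ (1-\delta)(1-\alpha),\ \delta\big). \tag{4}$$
Here $R_\nu$ is equivalent to the dominating mechanism of [3], and $\Delta_j=H[\nu^{*k}](1,e^{j\varepsilon})$.

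**Lemma 1.** *(i) If $\mathcal E$ obeys $w$, then $H_{\mathcal E}\le H[w]$. (ii) Every pair $\mathcal E$ has a probability vector $w(\mathcal E)$ with $d_r(w(\mathcal E))=\delta(\varepsilon_r\mid\mathcal E)$ for all $r\le m$.*

*Proof:* (i) By homogeneity, take $a=1$. The function $H[w](1,\cdot)$ is affine between consecutive points of $\{0\}\cup\{e^{\pm\varepsilon_r}\}_{r\le m}$ and constant after the last one. The function $H_{\mathcal E}(1,\cdot)$ is convex and nonincreasing, so it suffices to compare the two at these points. At $0$ both equal 1. At $e^{\varepsilon_r}$ we use the hypothesis. At $e^{-\varepsilon_r}$ we use the hypothesis, the symmetry of $R_w$, and the identity $H_{(P,Q)}(a,b)=a-b+H_{(Q,P)}(b,a)$.

(ii) For $t\in[0,1]$, let
$$g(t)=\sup_A\{|P(A)-Q(A)|-t(P(A)+Q(A))\}.$$
Then $g(\theta_r)=(1-\theta_r)\,\delta(\varepsilon_r\mid\mathcal E)$ and $g(1)=0$. By passing to complements, we may restrict to sets with $P(A)+Q(A)\le1$. Hence $g$ is convex with slopes in $[-1,0]$. Interpolate $g$ linearly at $\theta_1,\dots,\theta_{m+1}$ and extend it by zero to the right. For $r\ge2$, let $w_r$ be the jump of the slope at $\theta_r$, and let $w_1=1-\sum_{r\ge2}w_r\ge0$. The interpolant equals $C_w$ on $[\theta_1,\infty)$. ∎

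Let $\mathcal F_y$ be the pair of laws of the remaining outputs when the first output is $y$.

**Lemma 2.** *If $\mathcal E_1$ obeys $w$ and $H_{\mathcal F_y}\le\kappa a+H[\mu]$ for every $y$, then $H_{\mathcal F}\le\kappa a+H[w*\mu]$.*

*Proof:* Let $p,q$ be densities of $\mathcal E_1$ with respect to a common measure. Then
$$H_{\mathcal F}(a,b)=\int H_{\mathcal F_y}\big(ap(y),bq(y)\big)\le\kappa a+\sum_n\mu(n)H_{\mathcal E_1\otimes R^n}(a,b).$$
Apply the same identity to $\mathcal E_1\otimes R^n$, now conditioning on the output of $R^n$. Lemma 1(i) gives $H_{\mathcal E_1\otimes R^n}\le\sum_rw_rH_{n+\mathbf e_r}$. ∎

#### 2) Geometric Averages

Fix $0\le F_1\le\dots\le F_m=1$. For $t\ge0$, let $\nu^{[t]}$ be the law on $\{1,\dots,m\}$ with distribution function $F_r^{\,t}$, where $0^0=1$.

**Proposition 1.** *Suppose $\mathcal E_i$ obeys $(1-\delta_i)\nu^{[t_i]}+\delta_i\mathbf e_{m+1}$, where $\delta_i\in[0,1]$ and $t_i\ge0$ are functions of $y^{i-1}$. If $\prod_i(1-\delta_i)\ge\rho>0$ and $\sum_it_i\le ks$ for every transcript, then*
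$$H_{\mathcal F}\le(1-\rho)a+\rho\,H[(\nu^{[s]})^{*k}].$$

*Proof:* We first show, following [17], that constants $t_i\ge0$ with $\sum_it_i\le ks$ satisfy
$$H[\nu^{[t_1]}*\dots*\nu^{[t_k]}]\le H[(\nu^{[s]})^{*k}]. \tag{5}$$
The case $s=0$ is trivial. The left side is nondecreasing in each $t_i$, and the right side is continuous in $s>0$. It therefore suffices to treat positive $t_i$ with mean $s$.

If $X_i$ is exponential with rate $t_i$, then $\min\{r:F_r\ge e^{-X_i}\}$ has law $\nu^{[t_i]}$. So the left side of (5) is the expectation of a bounded, symmetric, nonincreasing function of independent $X_1,\dots,X_k$.

Take two of these variables, with rates $t,t'$ of mean $\bar t$. Their minimum is exponential with rate $2\bar t$ and is independent of their gap. By Jensen's inequality,
$$\mathbf{Pr}(\text{gap}>x)=\frac{te^{-t'x}+t'e^{-tx}}{2\bar t}\ge e^{-tt'x/\bar t}\ge e^{-\bar tx}.$$
Replacing both rates by $\bar t$ thus makes the ordered pair stochastically smaller, and cannot decrease the expectation. Repeatedly averaging the largest and smallest rates drives all rates to $s$. This proves (5).

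We now use induction on $k$. The case $k=1$ follows from Lemma 1(i), (5), and $H_n\le a$. For $k\ge2$, the later rounds satisfy the hypothesis with $\rho'=\rho/(1-\delta_1)$ and $s'=(ks-t_1)/(k-1)$. Lemma 2 gives
$$H_{\mathcal F}\le(1-\rho'+\rho'\delta_1)a+\rho'(1-\delta_1)H\big[\nu^{[t_1]}*(\nu^{[s']})^{*(k-1)}\big].$$
Since $\rho'(1-\delta_1)=\rho$, inequality (5) completes the step. ∎

*Proof of Theorem 2(a):* Take $F_1=\alpha$, $s=1$ and $\rho=(1-\delta)^k$. If $0<\alpha<1$, let $t_i=\log\alpha_i/\log\alpha$, so that (2) gives $\sum_it_i\le k$. If $\alpha\in\{0,1\}$, then every $\alpha_i\ge\alpha$, and we let $t_i=1$. Proposition 1 yields $H_{\mathcal F}\le H[\nu^{*k}]$ for $\nu$ in (4). ∎

#### 3) Dividing the Budget

Condition (3) does not bound the total weight placed on each level, because weight at one level can be traded for weight at another. The next lemma removes this freedom one round at a time. Inequalities between functions are meant on all of $\mathbb R$.

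**Lemma 3.** *Let $B\in\mathbb R_+^{m+1}$ have $|B|=k\ge1$, and let $w$ be a probability vector with $C_w\le C_B$. There is a probability vector $w'\le B$ such that $C_w\le C_{w'}$ and, for all $A\in\mathbb R_+^{m+1}$,*
$$C_w+C_A\le C_B\ \Longrightarrow\ C_A\le C_{B-w'} .$$

*Proof:* The function $G=C_B-C_w$ is nonnegative and piecewise linear. It has slope $-(k-1)$ to the left of $\theta_1$ and vanishes on $[1,\infty)$. Its greatest convex minorant $\check G$ is piecewise linear, has the same slope at $-\infty$, and vanishes on $[1,\infty)$. The kinks of $\check G$ occur only at points $\theta_r$ where $\check G=G$. Hence $\check G=C_{B'}$ for some $B'\ge0$ with $|B'|=k-1$.

If $B'_r>0$, then $\check G$ touches $G$ from below at $\theta_r$. Its slope jump $B'_r$ is then at most the slope jump $B_r-w_r$ of $G$. Thus $w'=B-B'$ is a probability vector, and $C_{w'}=C_B-\check G\ge C_w$. Finally, any $C_A\le G$ is convex, so $C_A\le\check G$. ∎

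#### 4) Reduction to a Counting Game

Let $B\in\mathbb R_+^m$ have $|B|=k$. In each of $k$ rounds, a player chooses a probability vector on $\{1,\dots,m\}$, depending on the past, and a symbol is drawn from it. The chosen vectors must sum to $B$ along every path.

Let $N$ be the final vector of counts, which lies in $\mathcal N_k=\{n\in\mathbb Z_+^m:|n|=k\}$. Let $u_B(E)$ be the supremum of $\mathbf{Pr}(N\in E)$ over all strategies. The constant strategy gives the multinomial law $\pi_B=(B/k)^{*k}$.

A *ray* is a set $T(n)=\{n+l(\mathbf e_2-\mathbf e_1):l=0,1,\dots\}$ with $n\in\mathbb Z^m$. Let $\gamma_m(k)\ge1$ be the least constant such that $u_B(T)\le\gamma_m(k)\pi_B(T)$ for all rays $T$ and all $B$ with $|B|\in\{1,\dots,k\}$.

**Lemma 4.** *Let $\nu\in\mathbb R_+^{m+1}$ be a probability vector, and let $\Delta(x)=H[\nu^{*k}](1,e^x)$. Suppose that, for every transcript,*
$$\frac1k\sum_{i=1}^k\delta(\varepsilon_r\mid\mathcal E_i)\le d_r(\nu),\qquad r=1,\dots,m. \tag{6}$$
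*Then $\delta(x\mid\mathcal F)\le2\gamma_m(k)\Delta(x)$ for all $x\ge0$. If $m=2$ and $\gamma_2(k)\le2$, then $\delta(x\mid\mathcal F)\le2\Delta(x)$.*

*Proof:* Write $\gamma=\gamma_m(k)$. Define
$$\mu_B(n)=u_B(T(n))-u_B(T(n+\mathbf e_2-\mathbf e_1)).$$
This is a nonnegative measure on $\mathcal N_{|B|}$, and $\mu_B(T)=u_B(T)$ for every ray. Its total mass is 1 if $m=2$. In general it is at most $\gamma$, since $\mathcal N_{|B|}$ is covered by disjoint rays. Accordingly, put $\sigma=1$ if $m=2$ and $\sigma=\gamma$ otherwise.

The player may open with any probability vector $w\le B$ and then continue nearly optimally. Hence, for every ray,
$$(w*\mu_{B-w})(T)=\sum_rw_ru_{B-w}(T-\mathbf e_r)\le\mu_B(T).$$
On $\mathcal N_{|B|}$, the function $n\mapsto H_n(a,b)$ is nonnegative and nondecreasing along rays. It is therefore a nonnegative combination of indicators of rays, and
$$H[w*\mu_{B-w}]\le H[\mu_B]\le\gamma H[\pi_B]. \tag{7}$$

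For $B\in\mathbb R_+^{m+1}$, let $B^\circ\in\mathbb R_+^m$ be obtained by moving the mass of the last coordinate to the first. We claim that if a composition has $|B|\le k$ rounds and satisfies $\sum_iC_{w(\mathcal E_i)}\le C_B$ for every transcript, then
$$H_{\mathcal F}\le\sigma B_{m+1}a+H[\mu_{B^\circ}]. \tag{8}$$

With no rounds, both sides equal $(a-b)_+$. Otherwise, apply Lemma 3 to $w(\mathcal E_1)$. Then $\mathcal E_1$ obeys $w'$, and the later rounds satisfy the hypothesis with $B-w'$. Put $\mu'=\mu_{(B-w')^\circ}$. Induction and Lemma 2 give
$$H_{\mathcal F}\le\sigma(B_{m+1}-w'_{m+1})a+H[w'*\mu'].$$
Since $\mu'$ has mass at most $\sigma$, we also have
$$H[w'*\mu']\le\sigma w'_{m+1}a+H[(w')^\circ*\mu'].$$
Now (7) proves (8).

Condition (6) says that $\sum_iC_{w(\mathcal E_i)}\le C_{k\nu}$ at every $\theta_r$. Both sides are affine between these points, have slope $-k$ to the left of $\theta_1$, and vanish on $[1,\infty)$. So (8) applies with $B=k\nu$.

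We may assume $\Delta(x)<1/2$, since otherwise the lemma is trivial. Put $\delta=\nu_{m+1}<1$ and $\rho=(1-\delta)^k$. Let $\bar\nu$ be $\nu$ conditioned on $\{1,\dots,m\}$, and let $s=H[\bar\nu^{*k}](1,e^x)$. The law $\nu^\circ=(1-\delta)\bar\nu+\delta\mathbf e_1$ is stochastically smaller than $\bar\nu$. Thus (7) and (8) give
$$\delta(x\mid\mathcal F)\le\sigma k\delta+\gamma s .$$
Since $\rho(1-s)=1-\Delta(x)>1/2$,
$$k\delta\le-\log\rho\le\frac{1-\rho}{\rho}\le2(1-\rho)(1-s)=2(\Delta(x)-s).$$
So $k\delta+2s\le2\Delta(x)$, and both assertions follow. ∎

**Lemma 5.** *$\gamma_2(k)\le2$ for all $k$.*

The proof is given in Appendix A. Since (3) implies (6) for the vector (4), Lemmas 4 and 5 prove Theorem 2(b).

#### 5) Tightness

Let $k=2n$, $\delta=0$ and $\eta=\theta/2$. Use $\varepsilon$-randomized response in $n$ rounds and a constant mechanism in the others. Then (3) holds, and
$$\delta\big((n-1)\varepsilon\mid\mathcal F\big)=\Big(\frac{1+\theta}2\Big)^n(1-e^{-\varepsilon}).$$
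As $\varepsilon\to\infty$, this tends to 1, while $\Delta_{n-1}\to\mathbf{Pr}(\mathrm{Bin}(2n,\frac12)\ge n)$. The latter tends to $1/2$ as $n\to\infty$, so the constant 2 is optimal.

For the second statement of (c), take $k=2$ and $\delta=\delta_i=0$. One copy and two copies of $\varepsilon$-randomized response both have total variation $\theta$. Hence the product of the dominating pairs with parameters $\alpha_1,\alpha_2$ has total variation $\theta(1-\alpha_1\alpha_2)$, and $\Delta_0=\theta(1-\alpha^2)$.

Choose $\alpha$ with $2\phi(\alpha)=\phi(\alpha_1)+\phi(\alpha_2)$. The modified statement (a) forces $\alpha\le\sqrt{\alpha_1\alpha_2}$. So $u\mapsto\phi(e^u)$ is midpoint concave, and hence concave. For any $k$, the new condition and Jensen's inequality now give $\phi(\alpha)\le\phi\big((\prod_i\alpha_i)^{1/k}\big)$, which is the old condition. This completes the proof of Theorem 2. ∎

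## IV. Multiple Privacy Constraints

Cadir *et al.* [5, Theorem 2] write any family of $m$ active constraints in the form $(\varepsilon_r,d_r(\nu))_{r\le m}$. They show that $\Delta(x)=H[\nu^{*k}](1,e^x)$ is the exact composition profile when every round obeys $\nu$.

Proposition 1 with $s=1$ already strengthens their theorem. It gives the same profile when each round rescales the constraints by an adaptively chosen exponent $t_i$ of average at most 1. We now determine the cost of averaging each constraint separately.

Let $\Gamma_m(k)$ be the least constant such that (6) implies $\delta(x\mid\mathcal F)\le\Gamma_m(k)\Delta(x)$, for all levels $\varepsilon_1<\dots<\varepsilon_m$, all $\nu$, and all $x\ge0$.

**Theorem 3.** *We have $\sup_k\Gamma_2(k)=2$. For every $m\ge2$, there are constants $c_m,c_m'>0$ such that, for all $k\ge1$,*
$$c_m\,k^{(m-2)/2}\le\Gamma_m(k)\le c'_m\,k^{(m-2)/2}.$$
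*The lower bound uses non-adaptive compositions, and for $m=3$ it holds for every choice of levels.*

In particular, adding one more DP constraint to the setting of [3] makes the cost of averaging unbounded.

*Proof:* The first statement was proved in Section III. The upper bound follows from Lemma 4 and the estimate $\gamma_m(k)=O_m(k^{(m-2)/2})$, proved in Appendix B.

For the lower bound, we may assume $m\ge3$ and $k\ge m$, since $\Gamma_m(k)\ge1$. Choose levels such that the numbers $\varepsilon_r-\varepsilon_2$, $3\le r\le m$, are linearly independent over $\mathbb Q$. This is automatic for $m=3$. Choose $n\in\mathcal N_k$ with $n_1=0$ and $n_2,\dots,n_m$ as equal as possible.

Let $\lambda>0$ and $q_r=e^{-\lambda(\varepsilon_r-\varepsilon_2)}$. For each $r=2,\dots,m$, use the pair $R_w$ with $w=q_r\mathbf e_r+(1-q_r)\mathbf e_1$ in $n_r$ rounds. Then (6) holds for the average $\nu$ of these vectors, and $\nu_r=n_rq_r/k$ for $2\le r\le m$.

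Put $\ell(n')=\sum_rn'_r\varepsilon_r$, and note that $H_{n'}(1,e^x)>0$ exactly when $\ell(n')>x$. Fix $x\in[0,\ell(n))$ such that no $n'\in\mathcal N_k$ has $x<\ell(n')<\ell(n)$. With $L=\ell(n)-k\varepsilon_2$, we have $\prod_{r\ge2}q_r^{n_r}=e^{-\lambda L}$, so
$$\delta(x\mid\mathcal F)\ge e^{-\lambda L}H_n(1,e^x).$$

On the other hand, as $\lambda\to\infty$,
$$\nu^{*k}(n')=O\big(e^{-\lambda[\ell(n')-k\varepsilon_2+n'_1(\varepsilon_2-\varepsilon_1)]}\big).$$
If $\ell(n')\ge\ell(n)$, the bracket is at least $L$. Equality requires $n'_1=0$ and $\ell(n')=\ell(n)$, and hence $n'=n$ by linear independence. Therefore
$$e^{\lambda L}\Delta(x)\longrightarrow\frac{k!}{k^k}\prod_{r=2}^m\frac{n_r^{n_r}}{n_r!}\cdot H_n(1,e^x).$$
By Stirling's formula, the coefficient is $\Theta_m(k^{-(m-2)/2})$. ∎

## V. Asymptotic Behaviour

Because the budget is shared, the number of rounds need not be fixed.

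**Corollary 1.** *In the setting of Theorem 2(a), replace (2) by $\prod_i(1-\delta_i)\ge\rho>0$ and $\prod_i\alpha_i\ge e^{-\lambda}$. Let $S$ be the difference of independent Poisson variables with means $\lambda(1+\theta)/2$ and $\lambda(1-\theta)/2$. Then, for every $k$ and every integer $j\ge0$,*
$$\delta(j\varepsilon\mid\mathcal F)\le1-\rho+\rho\,\mathbf E\big(1-e^{(j-S)\varepsilon}\big)_+ .$$
*No smaller bound holds for all $k$.*

*Proof:* Pad the composition to $K$ rounds with constant mechanisms. Apply Theorem 2(a) with $(1-\delta)^K=\rho$ and $\alpha=e^{-\lambda/K}$. As $K\to\infty$, (1) converges to the stated value. For each $K$, the homogeneous dominating mechanisms satisfy the hypothesis and attain (1). ∎

The factor 2 disappears in the Gaussian regime of [3, Theorem 3].

**Corollary 2.** *Assume (3) with $\delta=0$, and let $\varepsilon\to0$ and $k\varepsilon\eta\to\zeta^2/2$, where $\zeta>0$. For each $x\ge0$, $\limsup\delta(x\mid\mathcal F)$ is at most the profile of $(\mathcal N(0,1),\mathcal N(\zeta,1))$ at $x$.*

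*Proof:* By (8) and Lemma 5, $\mathcal F$ is dominated by a random number of $\varepsilon$-randomized responses. The upper tail of this number is at most twice that of a binomial with mean $k\eta/\theta\sim\zeta^2/\varepsilon^2$. For $c>1$, Chebyshev's inequality shows that it is at most $\lceil c^2\zeta^2/\varepsilon^2\rceil$ with probability $1-o(1)$. By the central limit theorem, the profile of that many responses converges to the Gaussian profile with parameter $c\zeta$. Let $c\downarrow1$. ∎

## VI. Application: The Staircase Mechanism

Consider staircase noise [24] with unit sensitivity and shape parameter $1/2$. Its density equals $\theta e^{-|l|\varepsilon}$ on $[l-\frac12,l+\frac12)$, for $l\in\mathbb Z$. Suppose a record shifts the $i$th query by an amount $s_i\in[0,1]$, which may depend on earlier answers.

Whenever $s_i>0$, the best pure DP parameter of that round is still $\varepsilon$. Its total variation, however, is the mass of $[-s_i/2,s_i/2]$, which is $s_i\theta$. Hence $\alpha_i=1-s_i$.

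Suppose the total contribution of each record is capped by $\sum_is_i\le\lambda$, where $1\le\lambda\le k$. Theorem 1 can only be applied with $\alpha=0$, which charges for $k$ randomized responses. Theorem 2(b) applies with $\alpha=1-\lambda/k$. Up to the factor 2, it charges for a binomial number of responses with mean $\lambda$.

## Appendix

### A. Proof of Lemma 5

For $0\le\lambda\le k$ and integer $n$, let $G_k(n,\lambda)=\mathbf{Pr}(\mathrm{Bin}(k,\lambda/k)\ge n)$. We must show that $\mathbf{Pr}(N_2\ge n)\le2G_k(n,\lambda)$ for every strategy with $B_2=\lambda$. We use the fact that an integer mean of a binomial law is a median [25]:
$$G_k(l+1,l)\le\tfrac12\le G_k(l,l),\qquad l=0,\dots,k. \tag{9}$$
For $k\ge2$, call $p\in[0,1]$ *feasible* if $0\le\lambda-p\le k-1$.

*Step 1: Hoeffding's comparison.* If $\lambda\le n-1$ and $p$ is feasible, then
$$pG_{k-1}(n-1,\lambda-p)+(1-p)G_{k-1}(n,\lambda-p)\le G_k(n,\lambda). \tag{10}$$
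Both sides vanish unless $2\le n\le k$. In that case, let $q=(\lambda-p)/(k-1)$ and let $f$ be the mass function of $\mathrm{Bin}(k-2,q)$. The derivative of the left side in $p$ is $(q-p)(f(n-2)-f(n-1))$. For $0<q<1$,
$$\frac{f(n-1)}{f(n-2)}=\frac{(k-n)q}{(n-1)(1-q)}\le1,$$
because $(k-1)q\le n-1$. So the left side is largest at $p=q=\lambda/k$, where (10) is an equality.

Put $\tau_k(n)=2G_k(n,n-1)$ for $1\le n\le k+1$. By (9), $\tau_k(n)\le1$. Taking $\lambda=n-1$ and $p\in\{0,1\}$ in (10) gives
$$\tau_{k-1}(n)\le\tau_k(n)\ \ (1\le n\le k),\qquad\tau_{k-1}(n-1)\le\tau_k(n)\ \ (2\le n\le k). \tag{11}$$

*Step 2: A potential.* Define $U_k(n,\lambda)\in[0,1]$ by
$$U_k(n,\lambda)=\begin{cases}2G_k(n,\lambda),&\lambda\le n-1,\\ (1-\beta)\tau_k(n)+\beta,&\lambda=n-1+\beta,\ 0<\beta<1,\\ 1,&\lambda\ge n.\end{cases}$$
We claim that $U_k\le2G_k$. By (9), only the middle range needs proof, and there $1\le n\le k$. Let $g(\beta)=2G_k-U_k$ at $\lambda=n-1+\beta$. Then $g(0)=0$ and $g(1)\ge0$.

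The derivative $\partial_\lambda G_k=\mathbf{Pr}(\mathrm{Bin}(k-1,\lambda/k)=n-1)$ is unimodal in $\lambda$, so $g$ is first convex and then concave. At $\lambda=n-1$, this derivative equals $\mathbf{Pr}(\mathrm{Bin}(k,\lambda/k)=n-1)$. Hence
$$g'(0)=2G_k(n-1,n-1)-1\ge0 .$$
So $g\ge0$ on its convex part. It is then nonnegative at both ends of its concave part, which proves the claim.

*Step 3: One round.* We show that, for feasible $p$,
$$pU_{k-1}(n-1,\lambda-p)+(1-p)U_{k-1}(n,\lambda-p)\le U_k(n,\lambda). \tag{12}$$
This is clear for $\lambda\ge n$. For $\lambda\le n-1$, it follows from (10) and Step 2. So let $\lambda=n-1+\beta$ with $0<\beta<1$.

If $p\le\beta$, one minus the left side equals $(1-p)(1-\beta+p)(1-\tau_{k-1}(n))$. Since $(1-p)(1-\beta+p)=1-\beta+p(\beta-p)$, (11) shows that this is at least $(1-\beta)(1-\tau_k(n))$, as required.

If $p>\beta$, put $p'=p-\beta$. Then $\lambda-p=n-1-p'$, so $n\ge2$. With $p'$ fixed, both sides of (12) are affine in $\beta\in[0,1-p']$. The endpoint $\beta=0$ has already been treated. At $\beta=1-p'$ we have $p=1$, and (12) reads
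$$p'\tau_{k-1}(n-1)+1-p'\le p'\tau_k(n)+1-p',$$
which holds by (11).

For $k=1$, we have $\mathbf{Pr}(N_2\ge n)=U_1(n,\lambda)$. Induction using (12) gives $\mathbf{Pr}(N_2\ge n)\le U_k(n,\lambda)\le2G_k(n,\lambda)$. ∎

### B. Proof of the Upper Bound in Theorem 3

Write $z^N=\prod_rz_r^{N_r}$. A Chernoff bound alone gives $\gamma_m(k)=O_m(k^{(m-1)/2})$. The next lemma recovers the remaining factor $\sqrt k$. It exploits the fact that the budget nearly fixes a total conditional variance, in the spirit of [26].

**Lemma 6.** *Let $z\in(0,\infty)^m$ satisfy $B\cdot z=k$. Put*
$$y_r=\frac1{z_r}-1,\quad\xi=\max_r|y_r|,\quad\bar\xi=\max(1,\xi),\quad\chi^2=\sum_rB_rz_ry_r^2 .$$
*For every strategy, $\mathbf Ez^N\le1$. If $\chi>0$, then $\mathbf E[z^N\mathbf 1\{|y\cdot N|\le1\}]=O(\bar\xi/\chi)$, with an absolute constant.*

*Proof: Step 1: Change of measure.* In a round with chosen vector $w$ and drawn symbol $X$, define
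$$c=w\cdot z,\quad d=c-1,\quad h=d-\log c,\quad v=\frac{\sum_rw_rz_ry_r^2}{\bar\xi^2},\quad Z=\frac{y_X+d}{\bar\xi}.$$
Then $h\ge0$, $v\le c$ and $|Z|\le1+|d|$. Along every path,
$$\sum_id_i=0,\qquad\sum_iv_i=V:=\chi^2/\bar\xi^2,\qquad\sum_iZ_i=y\cdot N/\bar\xi .$$
Let $\tilde{\mathbf E}$ refer to the process that draws $r$ with probability $w_rz_r/c$. Since $\prod_ic_i=e^{-\sum_ih_i}$, for any function $g$,
$$\mathbf E[z^Ng(N)]=\tilde{\mathbf E}[e^{-\sum_ih_i}g(N)]. \tag{13}$$
This proves the first assertion.

*Step 2: Moments in one round.* Conditionally on the past, $\tilde{\mathbf E}y_X=-d/c$. Therefore
$$\tilde{\mathbf E}Z=\frac{d^2}{c\bar\xi},\qquad\tilde{\mathbf E}Z^2=\frac vc+\frac{d^2(1-2/c)}{\bar\xi^2}.$$
Suppose $|d|\le1/2$. Then $v,|Z|\le3/2$ and $h\ge d^2/3$, and
$$|\tilde{\mathbf E}Z|\le2d^2,\qquad\tilde{\mathbf E}Z^2\le2v,\qquad|\tilde{\mathbf E}Z^2-v|\le2v|d|+3d^2 .$$
Let $|\lambda|\le1$, $0\le s\le1$ and $\omega=|\lambda|+\sqrt s$. Taylor's formula gives
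$$e^{-\lambda Z-sZ^2/2}=1-\lambda Z+\tfrac12(\lambda^2-s)Z^2+O(\omega^3Z^2).$$
Using $2\omega^2|d|\le\omega^3+\omega d^2$, we obtain an absolute constant $K_0\ge1$ such that
$$\log\tilde{\mathbf E}e^{-\lambda Z-sZ^2/2}\le\tfrac v2(\lambda^2-s)+K_0(v\omega^3+\omega d^2).$$
Set $K=4K_0+1$, $\lambda_0=1/(40K_0)$ and $\Lambda(\lambda)=\lambda^2/2+K|\lambda|^3$. Since $\omega^3\le4(|\lambda|^3+s^{3/2})$, for $|\lambda|,\sqrt s\le\lambda_0$ we get
$$\log\tilde{\mathbf E}e^{-\lambda Z-sZ^2/2}\le h+v\big(\Lambda(\lambda)-|\lambda|^3-\tfrac s2+Ks^{3/2}\big). \tag{14}$$

*Step 3: A supermartingale.* Fix $t_0\ge20$ with $t_0^{-1/3}\le\min\{\lambda_0/2,\,1/(12K)\}$. For a constant $K'>0$ chosen below, let
$$A(t)=t^{-1/2}e^{-3K't^{-1/3}},\qquad\psi(x,t)=A(t)\min_{|\lambda|\le\lambda_0}e^{t\Lambda(\lambda)-\lambda x}.$$
We claim that, whenever $t-v\ge t_0$,
$$\tilde{\mathbf E}\,\psi(x+Z,t-v)\le e^h\,\psi(x,t). \tag{15}$$
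Let $\lambda$ be the minimizer at $(x,t)$. For any $\lambda'\in[-\lambda_0,\lambda_0]$, possibly depending on $Z$,
$$\log\frac{\psi(x+Z,t-v)}{\psi(x,t)}\le\frac v{2(t-v)}-K'vt^{-4/3}+J-\lambda'Z-v\Lambda(\lambda'), \tag{16}$$
where $J=t\Lambda(\lambda')-t\Lambda(\lambda)-(\lambda'-\lambda)x$. We distinguish three cases.

*Case 1: $|d|>1/2$.* Here $h\ge(1+|d|)/20$. With $\lambda'=\lambda$, the right side of (16) is at most $(\frac1{2t_0}+\lambda_0)(1+|d|)\le h$.

*Case 2: $|d|\le1/2$ and $|\lambda|^3\ge1/t$.* Take $\lambda'=\lambda$ and use (14) with $s=0$. The logarithm of the expected ratio is at most $h+\frac v{2(t-v)}-v|\lambda|^3\le h$.

*Case 3: $|d|\le1/2$ and $|\lambda|^3<1/t$.* The minimizer is interior, so $x=t\Lambda'(\lambda)$. Take $\lambda'=\lambda+Z/t$, which satisfies $|\lambda'|\le2t^{-1/3}\le\lambda_0$. Between $\lambda$ and $\lambda'$ we have $\Lambda''\le1+12Kt^{-1/3}$. Hence
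$$J-\lambda'Z\le-\lambda Z-\frac{sZ^2}2,\qquad\text{where } s=\frac{1-12Kt^{-1/3}}t\in[0,\lambda_0^2].$$
Also, $\Lambda(\lambda')\ge\Lambda(\lambda)-O(t^{-4/3})$ and $\frac1{2(t-v)}-\frac s2+Ks^{3/2}=O(t^{-4/3})$. By (14), the logarithm of the expected ratio is at most $h+(O(1)-K')vt^{-4/3}$. The implied constant is absolute and independent of $K'$, so a large absolute $K'$ gives (15).

Iterating (15) from $(0,t_0+V)$ yields
$$\tilde{\mathbf E}\big[e^{-\sum_ih_i}\,\psi(y\cdot N/\bar\xi,\,t_0)\big]\le\psi(0,t_0+V)\le\bar\xi/\chi .$$
For $|x|\le1$, we have $\psi(x,t_0)\ge A(t_0)e^{-\lambda_0}$. Together with (13), this proves the lemma. ∎

We now show that $\gamma_m(k)=O_m(k^{(m-2)/2})$. The bound is nondecreasing in $k$, so we may take $|B|=k$. It suffices to find, for each $n\in\mathcal N_k$, a nonempty initial segment $I$ of $T(n)\cap\mathcal N_k$ with
$$u_B(I)\le O_m(k^{(m-2)/2})\,\pi_B(I). \tag{17}$$
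Indeed, the part of any ray lying in $\mathcal N_k$ is a disjoint union of such segments, and $u_B$ is subadditive.

If $\pi_B(n)=0$, then $B_r=0<n_r$ for some $r$. So $u_B(\{n\})=0$, and we take $I=\{n\}$.

Otherwise, put $z_r=n_r/B_r$, with $z_r=0$ when $n_r=0$. Then $B\cdot z=k$, and Stirling's formula gives
$$z^{-n}=\Theta_m\Big(\pi_B(n)\,k^{-1/2}\prod_{r:\,n_r>0}\sqrt{n_r}\Big). \tag{18}$$

Suppose first that some $n_r=0$. The bound $\mathbf Ez^N\le1$ extends to this $z$ by continuity, so $u_B(\{n\})\le z^{-n}$. The product in (18) has at most $m-1$ factors, so $I=\{n\}$ satisfies (17).

It remains to treat $n_*=\min_rn_r\ge1$. In the notation of Lemma 6, we have $y\cdot n=0$ and $\chi\ge\xi\sqrt{n_*}$. With the convention $1/0=\infty$, let
$$L=\tfrac14\min\{1/\xi,\sqrt{n_*}\},\qquad I=\{n+l(\mathbf e_2-\mathbf e_1):l=0,\dots,\lfloor L\rfloor\}\subseteq\mathcal N_k .$$
If $I$ has more than one point, then $\xi\le1/4$. Every $n'=n+l(\mathbf e_2-\mathbf e_1)\in I$ therefore satisfies $|y\cdot n'|\le2\xi L\le1$, together with
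$$\frac{z^{n'}}{z^n}=\Big(\frac{1+y_1}{1+y_2}\Big)^l=e^{O(\xi l)}=e^{O(1)}$$
and
$$\frac{\pi_B(n')}{\pi_B(n)}=\prod_{j=0}^{l-1}\frac{B_2(n_1-j)}{B_1(n_2+j+1)}=e^{O(\xi l+l^2/n_*)}=e^{O(1)} .$$
Thus $\pi_B(I)=\Theta(\#I\cdot\pi_B(n))$. The two assertions of Lemma 6 give $u_B(I)=O\big(z^{-n}\min\{1,\bar\xi/\chi\}\big)$, and
$$\min\{1,\bar\xi/\chi\}\le\frac{\min\{\sqrt{n_*},\,\max(1,1/\xi)\}}{\sqrt{n_*}}\le\frac{4\,\#I}{\sqrt{n_*}} .$$
Combining these estimates with (18),
$$\frac{u_B(I)}{\pi_B(I)}=O_m\Big(\frac{\prod_r\sqrt{n_r}}{\sqrt{k\,n_*}}\Big)=O_m\big(k^{(m-2)/2}\big).$$
This proves (17) and completes the proof of Theorem 3. ∎
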